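\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\F{\mathcal{F}}
\def\Ev{\mathcal{E}}
\def\bff{\boldsymbol{f}}
\def\Rw{R_T^{\textup{worst}}}
\def\KL{\mathrm{KL}}
\def\KLi{\mathrm{KL}_{\inf}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{The Price of Instance Optimality in Heavy-tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic Multi-Armed Bandit (MAB) problem with $K$ arms, horizon $T$ and a known bound on the reward moment of order $1+\epsilon$. The Robust MOSS policy of Wei and Srivastava attains the minimax rate $K^{\frac{\epsilon}{1+\epsilon}}T^{\frac{1}{1+\epsilon}}$ together with a logarithmic bound that depends on the gaps. We ask whether the second bound can be improved to a constant multiple of the Lai--Robbins bound, uniformly over instances. We prove that the smallest worst-case regret of a policy with this property is of order $(K+\ln T)^{\frac{\epsilon}{1+\epsilon}}T^{\frac{1}{1+\epsilon}}$. The improvement is therefore possible exactly when $K=\Omega(\ln T)$. For fixed $K$, every minimax optimal policy has regret of order $T^{\frac{1}{1+\epsilon}}$ on an instance whose Lai--Robbins bound is $O(\ln T)$. The matching upper bound comes from a new policy, Gated MOSS.
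\end{abstract}

\section{Introduction}\label{sec:intro}

An agent acting in an unknown environment must decide how long to keep testing actions that look inferior. Testing for too long is wasteful when the actions are hard to tell apart. Stopping early risks a lasting mistake, even in environments where the mistake would have been cheap to avoid. The MAB problem is the basic model of this choice~\cite{LS20}.

In the stochastic MAB problem, which goes back to Robbins~\cite{Rob52}, the agent selects one of $K$ arms in each of $T$ rounds and collects a random reward from it. Its \emph{regret} is the expected reward lost by not always selecting the best arm. A \emph{distribution-free} bound controls the regret in the worst case over a class of reward distributions. A \emph{distribution-dependent} bound shows that the regret is smaller on easier instances. One would like a single policy to be optimal in both senses.

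The standard for distribution-dependent bounds is due to Lai and Robbins~\cite{LR85} and, for general classes, to Burnetas and Katehakis~\cite{BK96}. They attach to each instance $\bff$ a constant $c(\bff)$ and show that a policy with subpolynomial regret on all instances has regret at least $(1-o(1))\,c(\bff)\ln T$. A policy that attains this bound as $T\to\infty$ is called asymptotically optimal. Since the limit is taken with $\bff$ fixed, this property gives no guarantee at a prescribed horizon. Finite-time bounds, such as that of the Upper Confidence Bound (UCB) policy of Auer et al.~\cite{ACF02}, do give one.

For bounded rewards, the MOSS policy of Audibert and Bubeck~\cite{AB09} has the optimal worst-case regret $O(\sqrt{KT})$. This guarantee was combined with asymptotic optimality in~\cite{MG17} for exponential families and in~\cite{GHMS22} for bounded rewards. For Gaussian rewards with unit variance, Lattimore~\cite{Lat18} added a third property. At every horizon, the regret of his policy is at most a universal multiple of $c(\bff)\ln T$ plus the sum of the gaps.

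Bubeck et al.~\cite{BCL13} studied rewards that have only a bounded moment of order $1+\epsilon$. They proved a minimax lower bound, which their Robust UCB policy meets up to a factor $(\ln T)^{\frac{\epsilon}{1+\epsilon}}$. Wei and Srivastava~\cite{WS20} removed this factor with Robust MOSS; see also~\cite{LL24}. They also proved a logarithmic bound for Robust MOSS, which depends on the instance only through its gaps and can be far larger than $c(\bff)\ln T$. Agrawal et al.~\cite{AJK21} gave an asymptotically optimal policy for the same class, with a finite-time bound that contains further instance-dependent terms. Trade-offs between the two kinds of bounds are known when the range or the moment bound is unknown~\cite{HS23,GM26}.

We determine how far the pair of guarantees in~\cite{WS20} can be improved when all parameters are known. Call a policy instance optimal if its regret is at most a constant times $c(\bff)\ln T$, with one constant for all instances. We show that the best worst-case regret of such a policy is obtained from the minimax rate by replacing $K$ with $K+\ln T$. In particular, the Gaussian result of~\cite{Lat18} has no heavy-tailed counterpart. For fixed $K$, the logarithmic factor that Robust MOSS removes is exactly the price of instance optimality. The conflict concerns uniformity over instances: with a different tuning, our policy is minimax optimal, is asymptotically optimal, and has a gap-dependent bound without the additive factor $K$ of~\cite{WS20}. We know of no earlier heavy-tailed policy with either set of guarantees.

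The lower bound hides a rare large reward in one arm, as in~\cite{BCL13}, and is related in spirit to the Pareto frontier of~\cite{Lat15}. Its new ingredient is a competing arm that visibly exhausts the moment bound and so cannot hide such a reward. The policy combines the saturated rewards of~\cite{WS20} with the index of~\cite{AJK21}. It chooses between them through an optimistic estimate of the best mean, an idea taken from regret balancing~\cite{APP20}.

Section~\ref{sec:background} describes the problem and states the main theorem. Section~\ref{sec:lower} proves the lower bound. Gated MOSS is defined in Section~\ref{sec:algo} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:pareto} illustrates the lower bound with Pareto rewards, and Section~\ref{sec:conclusions} concludes.

\section{Background \& Problem Description}\label{sec:background}

\subsection{Heavy-tailed Stochastic MAB Problem}

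Fix $\epsilon\in(0,1]$, $u>0$ and integers $2\le K\le T$. We write
\[
p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad W_\lambda=u\,\lambda^{1/q}\,T^{1/p}\quad(\lambda>0),
\]
so that $1/p+1/q=1$ and $q\ge2$. Let $\F$ be the set of distributions $f$ on $\mathbb{R}$ with $\expt_f|X|^p\le u^p$. Our assumptions are those of~\cite{WS20}.

\begin{assumption}
The instance $\bff=(f_1,\dots,f_K)$ belongs to $\F^K$. The $i$-th selection of arm $k$ returns $X_i^k\sim f_k$, and all these rewards are independent.
\end{assumption}

\begin{assumption}
The policy, which may be randomized, can depend on $T$, $K$, $u$ and $\epsilon$.
\end{assumption}

Let $\mu_k\in[-u,u]$ be the mean of $f_k$, let $\mu^*=\max_k\mu_k$, and let $\Delta_k=\mu^*-\mu_k$. A superscript $*$ refers to one fixed optimal arm. The arm selected in round $t$ is $\varphi_t$, and $n_k(t)$ counts the selections of arm $k$ before round $t$. Define
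\[
\hat R_t=\sum_{s=1}^t\Delta_{\varphi_s},\qquad R_T(\bff)=\expt\,\hat R_T,\qquad \Rw=\sup_{\bff\in\F^K}R_T(\bff).
\]
By~\cite[Th.~2]{BCL13}, every policy satisfies
\begin{equation}\label{eq:minimax}
\Rw\ge0.01\,W_K .
\end{equation}
A policy is \emph{minimax optimal} if $\Rw=O(W_K)$, as is the case for Robust MOSS.

\subsection{The Distribution-dependent Benchmark}

For a distribution $f$ on $\mathbb{R}$ and $\theta\le u$, let
\[
\KLi(f,\theta)=\inf\big\{\KL(f\,\|\,f') : f'\in\F,\ \expt_{f'}X\ge\theta\big\},
\]
where $\KL$ is the Kullback--Leibler divergence. The Lai--Robbins constant of an instance is
\[
c(\bff)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\KLi(f_k,\mu^*)}.
\]
We use two known results on $\KLi$, stated for $u=1$.

\begin{lemma}[Dual representation~\cite{AJG20}]\label{lem:dual}
Let $f$ be a distribution with finite $p$-th moment and let $|\theta|<1$. Then $\KLi(f,\theta)$ is the maximum of $\expt_f\ln L(X)$ over the functions
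\[
L(x)=1+\alpha(\theta-x)+\beta(|x|^p-1),\qquad\alpha,\beta\ge0,
\]
that are nonnegative on $\mathbb{R}$. For the maximizer, $1/L$ is the density with respect to $f$ of the optimal $f'$ on the support of $f$. In particular, $\expt_f[1/L(X)]\le1$.
\end{lemma}

For such $f$, the function $\KLi(f,\cdot)$ is nondecreasing, convex and finite on $(-1,1)$. Hence it is continuous there.

\begin{lemma}[Deviation inequality~{\cite[Prop.~5]{AJK21}}]\label{lem:ajk}
Let $\hat f_n$ be the empirical distribution of the first $n$ terms of an i.i.d.\ sequence from $f\in\F$ with mean $\mu$. For all $x\ge0$,
\[
\prob\big(\exists n\ge1:\ n\,\KLi(\hat f_n,\mu)\ge x+1+2\ln(1+n)\big)\le e^{-x}.
\]
\end{lemma}

\subsection{Problem Description: Instance Optimality at a Finite Horizon}

\begin{definition}\label{def:io}
A policy is \emph{$A$-instance optimal} if $R_T(\bff)\le A\,c(\bff)\ln T$ for every $\bff\in\F^K$ with $\mu^*\le(1-1/T)u$.
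\end{definition}

Some restriction on $\mu^*$ is needed, because $c(\bff)=0$ whenever $\mu^*=u$. Our main result is the following.

\begin{theorem}\label{th:main}
There is a universal constant $c_0>0$ such that, for all $\epsilon\in(0,1]$, $u>0$, $2\le K\le T$ and $1400\le A\le1400\,T^{1/4}$,
\[
c_0\,u\,(K+\ln T)^{\frac{\epsilon}{1+\epsilon}}T^{\frac{1}{1+\epsilon}}
\ \le\ \inf\Rw\ \le\
28\,u\,(K+\ln T)^{\frac{\epsilon}{1+\epsilon}}T^{\frac{1}{1+\epsilon}},
\]
where the infimum is over all $A$-instance optimal policies.
\end{theorem}

\begin{remark}
Instance optimality multiplies the minimax regret by $(1+\ln T/K)^{1/q}$, up to universal constants. Allowing the policy to exceed the benchmark by a factor $T^{1/4}$ does not lower this price.
\end{remark}

The proof is completed in Section~\ref{sec:mainproof}. Regrets, gaps and $c(\bff)$ all scale linearly with $u$, so we take $u=1$ in all lemmas and proofs.

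\section{A Lower Bound for Instance Optimal Policies}\label{sec:lower}

We first show that a small worst-case regret forces a policy to abandon the best arm with a probability that can be bounded below. The other arms may have any distribution with mean zero.

\begin{theorem}\label{th:lower}
Let $f_0\in\F$ have mean zero, let $0<\lambda\le32^{-q}T$, and put $\Delta=4W_\lambda/T\le u/8$. There is $f_1\in\F$ with mean $\Delta$ such that every policy with $\Rw\le W_\lambda$ satisfies
\[
R_T(f_1,f_0,\dots,f_0)\ge W_\lambda\exp(-16^q\lambda).
\]
\end{theorem}

\begin{proof}
Put $\rho=(4\Delta)^q=16^q\lambda/T\le1/4$. Let $f_1$ give probability $1-\rho$ to $-\Delta$ and probability $\rho$ to $2\Delta/\rho-\Delta$. Its mean is $\Delta$. Since $\rho^{p-1}=(4\Delta)^p$, its $p$-th moment is at most
\[
\Delta^p+(2\Delta)^p\rho^{1-p}=\Delta^p+2^{-p}\le1 .
\]

Consider also the reference instance in which arm $1$ always returns $-\Delta$ and the other arms have distribution $f_0$. Let $N$ be the total number of selections of arm $1$. On the reference instance $\expt N\le W_\lambda/\Delta=T/4$, so $N\le T/2$ with probability at least $1/2$.

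Run the policy on both instances with the same internal randomness and the same rewards for arms $2,\dots,K$. Let $H$ be the event that the first $\lfloor T/2\rfloor$ rewards drawn from $f_1$ all equal $-\Delta$. It is independent of the reference run, and $\prob(H)\ge(1-\rho)^{T/2}\ge e^{-\rho T}$. If $H$ occurs and the reference run has $N\le T/2$, the two runs coincide. In that case the run on $(f_1,f_0,\dots,f_0)$ spends at least $T/2$ rounds on arms with gap $\Delta$. Its regret is therefore at least
\[
\Delta\cdot\frac T2\cdot\frac12\,e^{-\rho T}=W_\lambda\exp(-16^q\lambda).\qedhere
\]
\end{proof}

Next we choose $f_0$ so that the Lai--Robbins constant stays bounded as the gap shrinks.

\begin{lemma}[An arm that exhausts the moment bound]\label{lem:easy}
Let $w=\big(3/(2+2^p)\big)^{1/p}$, and let $f_0$ give probability $2/3$ to $-w$ and $1/3$ to $2w$. Then $f_0$ has mean $0$ and $p$-th moment $1$, and $\KLi(f_0,\Delta)\ge\Delta/6$ for all $\Delta\in(0,1]$.
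\end{lemma}

\begin{proof}
The two moments are immediate. The line that agrees with $|x|^p$ on $S=\{-w,2w\}$ is $1+sx$, where $s=(2^p-1)w^{p-1}/3$. By convexity, $\phi(x)=1+sx-|x|^p$ is negative outside $[-w,2w]$. It vanishes on $S$ and is at most $(2w)^p$ on that interval.

If $f'\in\F$ has mean at least $\Delta$, then $\expt_{f'}\phi(X)\ge s\Delta$. As $w\le1$, it follows that
\[
1-f'(S)\ge\frac{s\Delta}{(2w)^p}=\frac{(1-2^{-p})\Delta}{3w}\ge\frac\Delta6 .
\]
Since $f_0(S)=1$, the data processing inequality gives $\KL(f_0\,\|\,f')\ge-\ln f'(S)\ge\Delta/6$.
\end{proof}

\begin{remark}\label{rem:separation}
With this $f_0$, scaled by $u$, the instance of Theorem~\ref{th:lower} has $c(\bff)\le6uK$. For fixed $K$ and $\epsilon$, a minimax optimal policy has $\Rw\le W_\lambda$ for a constant $\lambda$. At every large horizon it thus has regret $\Omega(uT^{1/p})$ on an instance with $c(\bff)\ln T=O(u\ln T)$. This applies to Robust MOSS and to any modification of it that remains minimax optimal.
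\end{remark}

\section{A Gated Minimax Policy}\label{sec:algo}

Theorem~\ref{th:lower} suggests that an instance optimal policy must make the chance of abandoning the best arm polynomially small in $T$. The usual UCB analysis does this separately for each arm and yields a worst-case bound of order $W_{K\ln T}$. To reach $W_{K+\ln T}$, we apply one high-confidence test to the rewards of all arms together.

\subsection{Gated MOSS}

The policy has a parameter $\lambda\ge K$. Set
\[
m=2q\lambda,\qquad B=u\,(T/m)^{1/p},\qquad D=mB,\qquad\delta=D/T .
\]
As in~\cite{WS20}, let $\sat(x,b)=\sign(x)\min\{|x|,b\}$. After $n$ selections, arm $k$ has an empirical distribution $\hat f_n^k$ and two indices,
\begin{align*}
g_n^k&=\frac1n\sum_{i=1}^n\sat(X_i^k,B)+\frac{2qB}{n},\\
U_n^k&=\sup\big\{\theta\in[-u,u]:\ n\,\KLi(\hat f_n^k,\theta)\le h_n\big\},\qquad h_n=\ln T+1+2\ln(1+n),
\end{align*}
where $\sup\emptyset=-u$. The first is a low-confidence index that plays the role of the Robust MOSS index. A fixed saturation point and a bonus of order $1/n$, as in reward-biased estimation~\cite{LHHBK20}, keep its analysis short. The second is a fixed-horizon form of the high-confidence index of~\cite{AJK21}. A MOSS index and a divergence-based index were combined earlier, by a different rule, in~\cite{GHMS22}.

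Let $S_t$ be the sum of the rewards of rounds $1,\dots,t$, each saturated at $B$. Gated MOSS first selects every arm once. In round $t>K$ it does the following.
\begin{enumerate}
\item It computes
\[
a_t=\frac{S_{t-1}+4D}{t-1},\qquad\theta_t=\min\Big\{a_t,\ \max_jU^j_{n_j(t)}\Big\}.
\]
\item It calls arm $k$ \emph{eligible} if $U^k_{n_k(t)}\ge\theta_t$. At least one arm is eligible.
\item It selects an eligible arm that maximizes $\min\big\{g^k_{n_k(t)},U^k_{n_k(t)}\big\}$.
\end{enumerate}

While the regret so far is below $D$, the level $a_t$ is very likely to be at least $\mu^*$, and only arms that could still be optimal are eligible. Once the regret exceeds a larger multiple of $D$, the level drops below $\mu^*$. The optimal arm is then eligible, and the index $g$ limits further losses.

For $u=1$, we will use the relations
\begin{equation}\label{eq:params}
B^{-p}=\frac\delta B,\qquad T\delta^q=m\ge8,\qquad 4KB\le2qKB\le D,\qquad 2\le K\le W_\lambda\le D\le2W_\lambda .
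\end{equation}
The last inequality holds because $(2q)^{1/q}\le2$ for $q\ge2$.

\subsection{Saturated Rewards}

The following Bennett-type estimate accounts for the bias and the variance of a saturated reward at once.

\begin{lemma}[Exponential moment]\label{lem:mgf}
If $X\sim f\in\F$ has mean $\mu$, then for all $b>0$ and $r\in\mathbb{R}$,
\[
|\expt\sat(X,b)-\mu|\le b^{1-p},\qquad
\ln\expt\exp\Big(\frac rb\big(\sat(X,b)-\mu\big)\Big)\le(e^{|r|}-1)\,b^{-p}.
\]
\end{lemma}

\begin{proof}
Put $z=X/b$ and $y=\sat(z,1)$. Then $|y-z|\le|z|^p$, which gives the first claim. Also $|y|\le1$ and $y^2\le|z|^p$, so
\[
e^{ry}\le1+ry+(e^{|r|}-1-|r|)y^2\le1+rz+(e^{|r|}-1)|z|^p .
\]
Take expectations and use $1+x\le e^x$.
\end{proof}

\begin{lemma}[Size of $\KLi$]\label{lem:size}
If $f\in\F$ has mean $\mu$ and $\mu<\theta\le1$, then
\[
\Big(\frac{\theta-\mu}{4}\Big)^q\le\KLi(f,\theta)\le\ln\frac{1-\mu}{1-\theta}.
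\]
\end{lemma}

\begin{proof}
Let $f'\in\F$ have mean at least $\theta$, and put $x=\theta-\mu$. The Donsker--Varadhan inequality and Lemma~\ref{lem:mgf} give
\[
\KL(f\,\|\,f')\ge-\frac{\expt_f\sat(X,b)}{b}-\ln\expt_{f'}e^{-\sat(X,b)/b}\ge\frac xb-e\,b^{-p}.
\]
For $b^{-\epsilon}=x/4$, the right side equals $(4-e)(x/4)^q\ge(x/4)^q$. For the upper bound, take the mixture that gives weight $(1-\theta)/(1-\mu)$ to $f$ and the remaining weight to the point $1$. It lies in $\F$ and has mean $\theta$.
\end{proof}

\section{Analysis of Gated MOSS}\label{sec:analysis}

We bound the deviations of the two indices and then derive the two kinds of regret bounds. Throughout, $\|Y\|=(\expt Y^2)^{1/2}$.

\subsection{Properties of the Indices}

The following variables measure the underestimation of the optimal arm, the overestimation of arm $k$, and the error in the total reward:
\begin{gather*}
G=\sup_{n\ge1}\,(\mu^*-g_n^*)_+,\qquad
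Z_k=\sup_{n\ge0}\Big[\sum_{i=1}^n\big(\sat(X_i^k,B)-\mu_k\big)-2n\delta\Big],\\
V=\max_{t\le T}\Big|S_t-\sum_{s=1}^t\mu_{\varphi_s}\Big| .
\end{gather*}

\begin{lemma}\label{lem:dev}
For all $x,y>0$,
\[
\prob(G>x)\le(\delta/x)^{2q},\qquad\prob(Z_k>yB)\le e^{-y},\qquad\prob(V>2D+yB)\le2e^{-y}.
\]
Consequently $\prob(V>3D)\le2e^{-m}$, and
\[
\|G\|\le\sqrt2\,\delta,\qquad\|G\,\mathbf 1\{G>x\}\|\le\sqrt2\,\delta^qx^{1-q},\qquad\|Z_k\|\le\sqrt2B,\qquad\|V\|\le2D+2B .
\]
\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be a sequence in which the distribution of $X_i$ given the past lies in $\F$ and has mean $\bar x_i$. Fix a sign and $r>0$, and put $\Sigma_n=\pm\sum_{i\le n}(\sat(X_i,B)-\bar x_i)$. By Lemma~\ref{lem:mgf} and~\eqref{eq:params}, the process $\exp\big((r\Sigma_n-n(e^r-1)\delta)/B\big)$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives
\begin{equation}\label{eq:ville}
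\prob\Big(\exists n:\ \Sigma_n\ge n\delta\,\frac{e^r-1}{r}+yB\Big)\le e^{-ry}.
\end{equation}

The bound on $G$ is trivial for $x\le\delta$. For $x>\delta$, apply~\eqref{eq:ville} to the optimal arm with the negative sign, $r=\ln(x/\delta)$ and $y=2q$, and use $(e^r-1)/r\le e^r$. For $Z_k$, apply it to arm $k$ with the positive sign and $r=1$. For $V$, apply it with both signs and $r=1$ to the rewards in the order collected, and use $(e-1)t\delta\le2D$.

The remaining claims follow by taking $y=m$ and by integrating the tails. For example,
\[
\expt\big[G^2\mathbf 1\{G>x\}\big]\le x^2(\delta/x)^{2q}+\int_x^\infty2z(\delta/z)^{2q}\,dz=\frac{q}{q-1}\,\delta^{2q}x^{2-2q}.\qedhere
\]
\end{proof}

We turn to the second index. Let $\Ev$ be the event that $U_n^*\ge\mu^*$ for all $n\ge1$. By Lemma~\ref{lem:ajk},
\begin{equation}\label{eq:good}
\prob(\Ev^c)\le1/T .
\end{equation}
For a level $\theta$, define
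\[
\tau_k(\theta)=\min\big\{T,\ \inf\{n\ge1:U_n^k<\theta\}\big\}.
\]
The next lemma bounds this time by a universal multiple of $\ln T/\KLi$, with no other dependence on the distribution.

\begin{lemma}\label{lem:tau}
Let $\mu_k<\theta\le1-1/T$ and $\kappa=\KLi(f_k,\theta)$. Then $\|\tau_k(\theta)\|\le90\ln T/\kappa$. Moreover, for fixed $f_k$ and $\theta\in(\mu_k,1)$,
\[
\limsup_{T\to\infty}\frac{\expt\,\tau_k(\theta)}{\ln T}\le\frac1\kappa .
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau_k(\theta)$ and $h=h_T$. For $T\ge2$ we have $3\le1+3\ln T\le h\le6\ln T$. Lemma~\ref{lem:size} gives $0<\kappa\le\ln(2T)\le h$.

\smallskip\noindent\textbf{Step 1:} We compare the index with a random walk. Let $L$ be the maximizer in Lemma~\ref{lem:dual} for $(f_k,\theta)$. Put $\xi_i=\ln L(X_i^k)$ and $\xi=\xi_1$. The constraint $L(1)\ge0$ gives $\alpha\le1/(1-\theta)$. Hence
\begin{equation}\label{eq:xi}
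\expt\,\xi=\kappa,\qquad\expt\,e^{-\xi}\le1,\qquad\expt\,e^{\xi}\le1+\alpha(\theta-\mu_k)\le\frac{1-\mu_k}{1-\theta}\le2T .
\end{equation}
Lemma~\ref{lem:dual} applied to $\hat f_n^k$ shows that $n\,\KLi(\hat f_n^k,\theta)\ge\xi_1+\dots+\xi_n$. If this sum exceeds $h_n$, then $U_n^k<\theta$, because $\KLi(\hat f_n^k,\cdot)$ is nondecreasing and continuous at $\theta$. Thus
\begin{equation}\label{eq:walk}
\prob(\tau>n)\le\prob(\xi_1+\dots+\xi_n\le h_n).
\end{equation}

\smallskip\noindent\textbf{Step 2:} We prove the uniform bound. If $\kappa<h/T$, then $\tau\le T<h/\kappa$ and we are done. Otherwise $\kappa\ge3/T$, and~\eqref{eq:xi} gives
\[
\expt(\xi-h)_+\le e^{-h}\,\expt\,e^{\xi}\le\frac{2}{eT^2}\le\frac\kappa4 .
\]
Let $\psi(z)=e^{-z}-1+z$. By~\eqref{eq:xi}, $\expt\,\psi(\xi)\le\kappa$. For $s\in(0,1]$ and all $z$,
\[
\psi(sz)\le s^2(1+h/2)\,\psi(z)+s(z-h)_+ .
\]
For $z\le0$, this follows from the power series of $\psi$. For $0\le z\le h$, it follows from $\psi(sz)\le s^2z^2/2$ and $\psi(z)\ge z^2/(2+z)$. For $z>h$, it follows from the case $z=h$, since $\psi$ is increasing and $1$-Lipschitz on $[0,\infty)$.

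Choose $s=1/(2h+4)$, so that $s(1+h/2)=1/4$. Then
\[
\expt\,e^{-s\xi}=1-s\kappa+\expt\,\psi(s\xi)\le1-s\kappa/2 .
\]
By~\eqref{eq:walk} and Markov's inequality, $\prob(\tau>n)\le e^{sh-ns\kappa/2}\le2e^{-n\kappa/(4h+8)}$ for $n<T$. For $n\ge T$ the probability is zero. Integrating the tail and using $\kappa\le h$ and $h\ge3$, we obtain
\[
\|\tau\|\le1+\frac{2(4h+8)}{\kappa}\le\frac{15h}{\kappa}\le\frac{90\ln T}{\kappa}.
\]

\smallskip\noindent\textbf{Step 3:} We prove the limit. Fix $\kappa'\in(0,\kappa)$. There is $n_T=(1+o(1))\ln T/\kappa'$ such that $h_n\le n\kappa'$ for all $n\ge n_T$. By~\eqref{eq:walk},
\[
\expt\,\tau\le n_T+1+\sum_{n\ge1}\prob(\xi_1+\dots+\xi_n\le n\kappa').
\]
The series does not depend on $T$. It converges by Chernoff's bound, since $\expt\,e^{-\xi}<\infty$ and $\expt\,\xi>\kappa'$. Divide by $\ln T$, let $T\to\infty$, and then let $\kappa'\uparrow\kappa$.
\end{proof}

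\subsection{Distribution-free Regret Bound}

The gate can exclude the optimal arm. We show that it does so only while the regret is still of order $D$.

\begin{theorem}\label{th:free}
For every $\lambda\ge K$, Gated MOSS satisfies $\Rw\le28\,W_\lambda$.
\end{theorem}

\begin{proof}
The definitions of $a_t$ and $V$ give, for $K<t\le T$,
\begin{equation}\label{eq:gate}
\big|(t-1)(a_t-\mu^*)-(4D-\hat R_{t-1})\big|\le V .
\end{equation}

\smallskip\noindent\textbf{Step 1:} Let $t_0$ be the last round $t\in\{K+1,\dots,T\}$ with $a_t>\mu^*$, and let $t_0=K$ if there is none. In the first case,~\eqref{eq:gate} gives $\hat R_{t_0}\le4D+V+2$. In the second, $\hat R_{t_0}\le2K$. By~\eqref{eq:params}, $\hat R_{t_0}\le5D+V$ in both cases. The argument is pathwise, so $t_0$ need not be a stopping time.

\smallskip\noindent\textbf{Step 2:} Suppose that $\Ev$ occurs and $t>t_0$. Then $\theta_t\le a_t\le\mu^*$, so the optimal arm is eligible. Both of its indices are at least $\mu^*-G$. The same is therefore true of the selected arm.

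Let $k$ be an arm that is selected after round $t_0$, and let $\nu_k\ge1$ be its number of selections before its last one. We have $g^k_{\nu_k}\ge\mu^*-G$, and hence
\[
\nu_k\Delta_k\le\nu_k(G+2\delta)+Z_k+2qB .
\]
Arm $k$ is selected $\nu_k+1$ times in total, including once in the first $K$ rounds. So it is selected at most $\nu_k$ times after round $t_0$. Sum over these arms, use $\sum_k\nu_k\le T$ and $2qKB\le D$, and add the bound of Step~1. This gives
\[
\hat R_T\le8D+V+TG+\sum_{k=1}^KZ_k\qquad\text{on }\Ev .
\]

\smallskip\noindent\textbf{Step 3:} By Lemma~\ref{lem:dev} and~\eqref{eq:params},
\begin{equation}\label{eq:L2}
\|\hat R_T\mathbf 1_{\Ev}\|\le10D+2B+\sqrt2D+\sqrt2KB\le13D .
\end{equation}
Since $\hat R_T\le2T$, inequality~\eqref{eq:good} yields $R_T\le13D+2\le14D\le28W_\lambda$.
\end{proof}

\subsection{Distribution-dependent Regret Upper Bounds}

We now show that on an easy instance the gate is very likely to stay at or above $\mu^*$ for the whole run.

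\begin{theorem}\label{th:dep}
For every $\lambda\ge K$, Gated MOSS has the following properties.
\begin{enumerate}
\item[(i)] If $\mu^*\le(1-1/T)u$, then $R_T(\bff)\le1350\,c(\bff)\ln T+37\,W_\lambda e^{-q\lambda}$.
\item[(ii)] For every instance, $R_T(\bff)\le1500\sum_{k:\Delta_k>0}\Delta_k\,(8u/\Delta_k)^q\ln T$.
\item[(iii)] If $\bff$ is fixed, $\mu^*<u$ and $\lambda=O(\ln T)$, then $\limsup_{T\to\infty}R_T(\bff)/\ln T\le c(\bff)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\epsilon$, Theorem~\ref{th:lower} and Lemma~\ref{lem:easy} show that the remainder $W_\lambda e^{-\Theta(\lambda)}$ in~(i) has the right form for a policy with worst-case regret $O(W_\lambda)$. With $\lambda=K$, Gated MOSS is minimax optimal and asymptotically optimal. The counterpart of~(ii) in~\cite{WS20} has a factor of order $\ln(T(\Delta_k/u)^q/K)+K$ in place of $\ln T$. Thus~(ii) is the stronger bound when $K$ is large compared with $\ln T$.
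\end{remark}

\begin{proof}
We may assume that some arm is suboptimal. Let $\Delta_{\min}$ be the smallest positive gap. Choose a level $\vartheta_k\le\mu^*$ for each suboptimal arm, and put
\[
\tau_k=\tau_k(\vartheta_k),\qquad M=\sum_{k:\Delta_k>0}\Delta_k\tau_k,\qquad Q=\expt\big[\hat R_T\,\mathbf 1_{\Ev}\,\mathbf 1\{V>3D\}\big].
\]

\smallskip\noindent\textbf{Step 1:} We show that
\begin{equation}\label{eq:master}
R_T\le15\|M\|+Q .
\end{equation}
Suppose that $\Ev$ occurs, $V\le3D$ and $M\le D$. We claim that $n_k(t)\le\tau_k$ for every suboptimal $k$ and $K<t\le T+1$. This holds for $t=K+1$. If it holds for some $t\le T$, then $\hat R_{t-1}\le M\le D$, and~\eqref{eq:gate} gives $a_t\ge\mu^*$. On $\Ev$ it follows that $\theta_t\ge\mu^*$. An arm with $n_k(t)=\tau_k$ has $\tau_k<T$, so $U^k_{\tau_k}<\vartheta_k\le\theta_t$ and the arm is not eligible. The claim follows by induction, and it gives $\hat R_T\le M$.

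It remains to bound the contribution of the other events. By~\eqref{eq:good}, the event $\Ev^c$ contributes at most $\max_k\Delta_k\le\expt M$. By~\eqref{eq:L2} and the Cauchy--Schwarz and Markov inequalities, the event $\Ev\cap\{M>D\}$ contributes at most
\[
13D\sqrt{\prob(M>D)}\le13\|M\| .
\]
The event $\Ev\cap\{V>3D\}$ contributes $Q$. Adding the four terms proves~\eqref{eq:master}.

\smallskip\noindent\textbf{Step 2:} To prove~(i), take $\vartheta_k=\mu^*$. Lemma~\ref{lem:tau} gives $\|M\|\le90\,c(\bff)\ln T$. By~\eqref{eq:L2} and Lemma~\ref{lem:dev},
\[
Q\le13\sqrt2\,De^{-m/2}\le37\,W_\lambda e^{-q\lambda}.
\]
Insert both bounds in~\eqref{eq:master}.

\smallskip\noindent\textbf{Step 3:} On $\Ev$, the arm selected in any round $t>K$ has $U$-index at least $\mu^*-G$. If the optimal arm is eligible, this follows from the selection rule. If it is not, then $\theta_t>\mu^*$, and this follows from the eligibility of the selected arm. Therefore
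\begin{equation}\label{eq:count}
\text{on $\Ev\cap\{G\le\mu^*-\vartheta_k\}$, arm $k$ is selected at most $\tau_k$ times.}
\end{equation}

To prove~(ii), take $\vartheta_k=\mu^*-\Delta_k/2$. Then $\|\tau_k\|\le90(8/\Delta_k)^q\ln T$. This follows from Lemmas~\ref{lem:size} and~\ref{lem:tau} if $\Delta_k\ge2/T$, and from $\tau_k\le T$ otherwise. The arms not covered by~\eqref{eq:count} have $\Delta_k<2G$, so
\[
\hat R_T\le M+2TG\,\mathbf 1\{G>\Delta_{\min}/2\}\qquad\text{on }\Ev .
\]
The Cauchy--Schwarz inequality, Lemma~\ref{lem:dev} and $T\delta^q=m\ge8$ now give
\[
Q\le\expt M+4me^{-m/2}(2/\Delta_{\min})^{q-1}\le\|M\|+(2/\Delta_{\min})^{q-1}.
\]
The last term is at most $\Delta_{\min}(8/\Delta_{\min})^q\ln T$. So~\eqref{eq:master} yields~(ii), as $16\cdot90+1\le1500$.

\smallskip\noindent\textbf{Step 4:} To prove~(iii), fix $x\in(0,\Delta_{\min})$ and take $\vartheta_k=\mu^*-x$. By~\eqref{eq:good},~\eqref{eq:count} and Lemma~\ref{lem:dev},
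\[
R_T\le\expt M+2+2T(\delta/x)^{2q}=\expt M+2+\frac{2m^2}{Tx^{2q}} .
\]
The last term tends to zero. By Lemma~\ref{lem:tau},
\[
\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{\KLi(f_k,\mu^*-x)} .
\]
Let $x\downarrow0$ and use the continuity of $\KLi(f_k,\cdot)$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Step 1:} For the upper bound, run Gated MOSS with $\lambda=K+\ln T$. Theorem~\ref{th:free} gives the stated worst-case regret. Since $\lambda^{1/q}\le\sqrt{2T}$, $qK\ge4$ and $1/p-q\le-3/2$,
\[
37\,W_\lambda e^{-q\lambda}\le37\sqrt{2T}\,e^{-4}\,T^{-3/2}\le1/T .
\]
Suppose that $\mu^*\le1-1/T$ and some arm $k$ is suboptimal. Lemma~\ref{lem:size} gives $\KLi(f_k,\mu^*)\le\Delta_k/(1-\mu^*)$, so $c(\bff)\ge1/T$. By Theorem~\ref{th:dep}(i), $R_T(\bff)\le1400\,c(\bff)\ln T$. If no arm is suboptimal, the regret is zero. The policy is thus $A$-instance optimal for all $A\ge1400$.

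\smallskip\noindent\textbf{Step 2:} For the lower bound, take an $A$-instance optimal policy with $A\le1400\,T^{1/4}$, and define $\lambda$ by $\Rw=W_\lambda$. By~\eqref{eq:minimax}, $\lambda\ge100^{-q}K$ and $W_\lambda\ge0.01\sqrt T$.

Suppose that $\lambda\le100^{-q}\ln T$. Then $K\le\ln T$, $\lambda\le32^{-q}T$ and $16^q\lambda\le\frac18\ln T$. Theorem~\ref{th:lower} and Lemma~\ref{lem:easy} provide an instance with $\mu^*\le1/8$ and $c(\bff)\le6K$ for which
\[
0.01\,T^{3/8}\le R_T(\bff)\le A\,c(\bff)\ln T\le8400\,T^{1/4}(\ln T)^2 .
\]
This is impossible when $T$ exceeds a universal constant $T_0\ge2$.

Hence, for $T>T_0$, we have $\lambda\ge100^{-q}\max\{K,\ln T\}$, and so $\Rw\ge0.01\cdot2^{-1/2}\,W_{K+\ln T}$. For $T\le T_0$, inequality~\eqref{eq:minimax} alone gives $\Rw\ge0.01(1+\ln T_0)^{-1/2}\,W_{K+\ln T}$.
\end{proof}

\section{Illustration with Pareto Rewards}\label{sec:pareto}

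Lemma~\ref{lem:easy} uses a special distribution, but for $\epsilon<1$ the conflict does not depend on it. It arises for every zero-mean distribution that attains the moment bound and has some higher moment. Examples are symmetric generalized Pareto noise of the kind simulated in~\cite{WS20}, with tail index above $1+\epsilon$, and Gaussian noise, each scaled so that $\expt|X|^p=u^p$.

\begin{proposition}\label{prop:generic}
Let $\epsilon<1$ and $u=1$. Suppose that $f_0$ has mean zero, $\expt_{f_0}|X|^p=1$, and $J=\expt_{f_0}|X|^{p+\eta}<\infty$ for some $\eta>0$. Then there are $q'\in(1,q)$ and $c_1>0$ such that $\KLi(f_0,\Delta)\ge c_1\Delta^{q'}$ for all $\Delta\in(0,1]$.
\end{proposition}

\begin{proof}
Let $f'\in\F$ have mean at least $\Delta$, and put $\kappa=\KL(f_0\,\|\,f')>0$. We may assume that $\kappa\le1$. For $b\ge1$, let $\zeta(x)=x-\sat(x,b)$, so that $|\zeta(x)|^p\le|x|^p-|\sat(x,b)|^p$.

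By Pinsker's inequality, the expectations of $\sat(X,b)$ under $f_0$ and $f'$ differ by at most $2b\sqrt\kappa$. Those of $|\sat(X,b)|^p$ differ by at most $b^p\sqrt\kappa$. Since $\expt_{f_0}|\sat(X,b)|^p\ge1-Jb^{-\eta}$, both distributions satisfy
\[
\expt|\zeta(X)|^p\le v^p,\qquad\text{where }v^p=Jb^{-\eta}+b^p\sqrt\kappa .
\]
The two distributions of $\zeta(X)/v$ thus lie in $\F$, and their divergence is at most $\kappa$. Lemma~\ref{lem:size} gives $\expt_{f'}\zeta(X)-\expt_{f_0}\zeta(X)\le4v\kappa^{1/q}$. Hence
\[
\Delta\le2b\sqrt\kappa+4v\kappa^{1/q}.
\]
As $q>2$, we can take $b=\kappa^{-\gamma}$ with $0<\gamma<\min\{1/2-1/q,\,1/4\}$. Each term on the right is then at most a constant times a power of $\kappa$ with exponent above $1/q$. This proves the claim.
\end{proof}

Now fix $K$ and apply Theorem~\ref{th:lower} with such an $f_0$. The gap is of order $T^{-1/q}$, so $c(\bff)=O(T^{(q'-1)/q})$, and $(q'-1)/q<1/p$. Every minimax optimal policy has regret $\Omega(T^{1/p})$ on this instance. It therefore exceeds $c(\bff)\ln T$ by a positive power of $T$.

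\section{Conclusions and Future Direction}\label{sec:conclusions}

We determined, up to universal constants, the smallest worst-case regret of a heavy-tailed bandit policy that stays within a constant factor of the Lai--Robbins bound at a finite horizon. It equals the minimax rate with $K+\ln T$ in place of $K$. The guarantees of Robust MOSS can therefore be strengthened to asymptotic optimality for any number of arms, and to instance optimality exactly when $K=\Omega(\ln T)$.

Gated MOSS uses the horizon and a bound on the uncentered moment, and we have not optimized its constants. We do not know whether the same rate can be attained without knowledge of the horizon, or what the corresponding rate is under a bound on the centered moment.

\begin{thebibliography}{99}

\bibitem{LS20} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Rob52} H.~Robbins, ``Some aspects of the sequential design of experiments,'' \emph{Bulletin of the American Mathematical Society}, vol.~58, pp.~527--535, 1952.

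\bibitem{LR85} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Advances in Applied Mathematics}, vol.~6, pp.~4--22, 1985.

\bibitem{BK96} A.~N. Burnetas and M.~N. Katehakis, ``Optimal adaptive policies for sequential allocation problems,'' \emph{Advances in Applied Mathematics}, vol.~17, pp.~122--142, 1996.

\bibitem{ACF02} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.

\bibitem{AB09} J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Conference on Learning Theory}, 2009, pp.~217--226.

\bibitem{MG17} P.~M\'enard and A.~Garivier, ``A minimax and asymptotically optimal algorithm for stochastic bandits,'' in \emph{Algorithmic Learning Theory}, 2017.

\bibitem{GHMS22} A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz, ``KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints,'' \emph{Journal of Machine Learning Research}, vol.~23, 2022.

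\bibitem{Lat18} T.~Lattimore, ``Refining the confidence level for optimistic bandit strategies,'' \emph{Journal of Machine Learning Research}, vol.~19, 2018.

\bibitem{BCL13} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi, ``Bandits with heavy tail,'' \emph{IEEE Transactions on Information Theory}, vol.~59, no.~11, pp.~7711--7717, 2013.

\bibitem{WS20} L.~Wei and V.~Srivastava, ``Minimax policy for heavy-tailed bandits,'' arXiv:2007.10493, 2020.

\bibitem{LL24} K.~Lee and S.~Lim, ``Minimax optimal bandits for heavy tail rewards,'' \emph{IEEE Transactions on Neural Networks and Learning Systems}, vol.~35, no.~4, 2024.

\bibitem{AJK21} S.~Agrawal, S.~Juneja, and W.~M. Koolen, ``Regret minimization in heavy-tailed bandits,'' in \emph{Conference on Learning Theory}, 2021, pp.~26--62. arXiv:2102.03734.

\bibitem{HS23} H.~Hadiji and G.~Stoltz, ``Adaptation to the range in $K$-armed bandits,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023.

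\bibitem{GM26} G.~Genalti and A.~M. Metelli, ``Parameter-free heavy-tailed bandits,'' arXiv:2607.29460, 2026.

\bibitem{Lat15} T.~Lattimore, ``The Pareto regret frontier for bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{APP20} Y.~Abbasi-Yadkori, A.~Pacchiano, and M.~Phan, ``Regret balancing for bandit and RL model selection,'' arXiv:2006.05491, 2020.

\bibitem{AJG20} S.~Agrawal, S.~Juneja, and P.~Glynn, ``Optimal $\delta$-correct best-arm selection for heavy-tailed distributions,'' in \emph{Algorithmic Learning Theory}, 2020. We use the dual formulation in the updated version, arXiv:1908.09094, Sec.~3.2.

\bibitem{LHHBK20} X.~Liu, P.-C. Hsieh, Y.-H. Hung, A.~Bhattacharya, and P.~R. Kumar, ``Exploration through reward biasing: Reward-biased maximum likelihood estimation for stochastic multi-armed bandits,'' in \emph{International Conference on Machine Learning}, 2020.

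\end{thebibliography}

\end{document}
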